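# Forward-backward splitting with non-self-adjoint metrics: $O(\sqrt n\,\ln(n/\varepsilon))$ backward steps for monotone inclusions in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much the choice of metrics can speed up forward-backward splitting for $0\in F(x)+B(x)$, where $F$ and $B$ are arbitrary maximal monotone operators on $\mathbb R^n$. The operator $F$ and a bound on a primal-dual solution are known. We count only backward steps, that is, evaluations of $(J+B)^{-1}$ with a positive definite, possibly non-self-adjoint matrix $J$. We give a rule for choosing $J$ that reaches relative residual $\varepsilon$ in $O(\sqrt n\ln(n/\varepsilon))$ steps, without Lipschitz continuity or strong monotonicity. For $e^{-\sqrt n}\le\varepsilon\le n^{-3}$ this order is optimal among deterministic methods. Deterministic methods restricted to self-adjoint metrics need $\Omega(\min\{n,1/\varepsilon\})$ steps for even $n$. The rule smooths $F$ by a nonlinear heat equation, which we show produces self-concordant monotone operators with the same constants as the logarithmic barrier. We do not bound the cost of solving that equation.

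**Keywords** Monotone inclusions · Splitting method · Non-self-adjoint metric · Self-concordance · Mean curvature flow · Oracle complexity

**Mathematics Subject Classification** 47H05 · 65K15 · 90C51 · 90C60

## 1 Introduction

Equip $\mathbb R^n$ with its usual inner product and norm. Our problem is to find $x$ with

$$0\in F(x)+B(x),\tag{1}$$

where $F$ and $B$ are maximal monotone and possibly multi-valued. Dong and Yu [1] treat, in Hilbert space, the three-operator case $F=L+C$, with $L$ linear and monotone and $C$ inverse strongly monotone. Their method is built on the step

$$(J_k+B)(y^k)\ni (J_k-F)(x^k),\tag{2}$$

followed by a descent step in a second metric $S$. The linear operator $J_k$ may change with $k$ and need not be self-adjoint; see [2–4] for related schemes. They leave open how to choose the metrics for speed, and they expect a general rule to be difficult to find.

We study the quantitative form of this question. Suppose that $F$ is known and that $B$ is available only through backward steps $v\mapsto(J+B)^{-1}(v)$. How many such steps does the best choice of metrics require? Three kinds of existing schemes bear on the answer.

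The first kind keeps the metric fixed. Halpern's iteration then reaches residual $\varepsilon$ in $O(1/\varepsilon)$ steps [5], which is optimal for black-box fixed-point problems in high dimension [6]. Metrics can be tuned in advance under strong convexity and smoothness [7], or adapted during the run [8].

The second kind uses cutting planes [9]. The dependence on $\varepsilon$ becomes logarithmic, but the bound on the number of steps is at least linear in $n$.

The third kind follows a central path. Nesterov and Nemirovskii [10] proved that every convex body has a self-concordant barrier with parameter $O(n)$. This gives convex minimization a bound of $O(\sqrt n)$ Newton steps per digit. They also introduced self-concordant monotone operators, but their path-following results require an operator compatible with a barrier. Tran-Dinh, Sun and Lu [11] allow an arbitrary backward operator, provided that $F$ is the normal cone of a set with a given barrier.

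A general $F$ has no potential from which a barrier could be built. We replace it by a smooth approximation $F_0$ and let that evolve by

$$\partial_tF_t=\frac12\sum_{i,j}(G_t^{-1})_{ij}\,\partial_i\partial_jF_t,\qquad G_t:=\frac12\big(F_t'+F_t'^{\,*}\big).\tag{3}$$

Here primes denote derivatives in $x$. We prove that $F_t$ has the properties of a barrier that path-following needs, with constants independent of $F_0$ (Theorem 4.1). The method then decreases $t$ geometrically in

$$(J_k+B)(x^{k+1})\ni(J_k-F_{t_k})(x^k),\qquad J_k:=F_{t_k}'(x^k).\tag{4}$$

Let $N(n,\varepsilon)$ be the least worst-case number of backward steps with which a deterministic method reaches relative residual $\varepsilon\in(0,1]$. Let $N_{\rm sa}(n,\varepsilon)$ be the same quantity for self-adjoint metrics. With the precise definitions of Sect. 2, our results are

$$\begin{aligned}
N(n,\varepsilon)&\le 80\sqrt n\,\ln(700\sqrt n/\varepsilon)+2 &&\text{(Theorem 4.2)},\\
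N(n,\varepsilon)&\ge 2^{-16}\min\{n,\sqrt n\ln(1/\varepsilon)\}-1\quad\text{if }\varepsilon\le n^{-3} &&\text{(Theorem 6.1)},\\
N_{\rm sa}(n,\varepsilon)&\ge\min\{n/6,\,1/(4\varepsilon)\}-2\quad\text{if $n$ is even} &&\text{(Theorem 6.2)}.
\end{aligned}$$

Thus a general rule exists, and its order is optimal for $e^{-\sqrt n}\le\varepsilon\le n^{-3}$. At $\varepsilon=n^{-3}$, giving up self-adjointness lowers the count from at least order $n$ to order $\sqrt n\ln n$. As with the universal barrier, these are statements about the number of steps. We do not claim that $F_t$ can be evaluated in polynomial time.

Sect. 2 fixes the model and collects two lemmas. Sect. 3 describes the method, and Sect. 4 analyzes the flow and the iteration. Sect. 5 compares the results with earlier work. Sect. 6 constructs the problems that give the lower bounds, and Sect. 7 lists what remains open.

## 2 Preliminaries

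For a matrix $J$ we write $J\succ0$ if $\langle Jh,h\rangle>0$ for all $h\ne0$; symmetry is not implied. In that case $(J+B)^{-1}$ is single-valued and everywhere defined for every maximal monotone $B$.

The *Cayley map* of a monotone operator $A$ sends $u=x+y$ to $w=x-y$ whenever $y\in A(x)$. For any two pairs $(x,y)$ and $(x',y')$,

$$4\langle x-x',y-y'\rangle=\|u-u'\|^2-\|w-w'\|^2.\tag{5}$$

By Minty's theorem [12], this gives a bijection between maximal monotone operators and nonexpansive maps of $\mathbb R^n$.

**Definition 2.1** A triple $(F,B,R)$ with $R>0$ is *admissible* if $F$ and $B$ are maximal monotone and there are $x^*,b^*$ with

$$b^*\in B(x^*),\qquad -b^*\in F(x^*),\qquad \|x^*\|\le R,\qquad\|b^*\|\le R.$$

A point $x$ is an *$\varepsilon$-solution* if there are $b\in B(x)$, $z\in\mathbb R^n$ and $a\in F(z)$ with $\|z-x\|\le\varepsilon R$ and $\|a+b\|\le\varepsilon R$.

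If $F$ is $\beta$-Lipschitz continuous, an $\varepsilon$-solution satisfies

$$\operatorname{dist}\big(0,F(x)+B(x)\big)\le(1+\beta)\varepsilon R.\tag{6}$$

**Definition 2.2** A *deterministic method* is given $F$, $R$ and $\varepsilon$. In a backward step it chooses $J\succ0$ and $v$, as arbitrary functions of its information so far, and receives $(J+B)^{-1}(v)$. The number $N(n,\varepsilon)$ is the least $N$ for which some method with at most $N$ steps returns an $\varepsilon$-solution of every admissible triple. Requiring $J=J^*$ defines $N_{\rm sa}(n,\varepsilon)$.

**Definition 2.3** A map $A:\mathbb R^n\to\mathbb R^n$ is *regular* if it is $C^\infty$, $A'(x)\succ0$ for all $x$, and $A-I$ is periodic in every coordinate.

A regular operator is strongly monotone and Lipschitz continuous. Periodicity will let us use the maximum principle on a compact set.

**Lemma 2.1** *Let $F$ be maximal monotone with Cayley map $f$, and let $0<\delta\le R$. Let $P$ be the projection onto the ball of radius $4R$ about the origin. There is a regular operator $F_0$ whose Cayley map $f_0$ satisfies*

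$$\|f_0(u)\|\le4R\ \text{ for all }u,\qquad\|f_0(u)-Pf(u)\|\le\delta\ \text{ for }\|u\|\le9R.$$

*Proof* Let $\pi$ apply to each coordinate the triangular wave of period $36R$ that equals the identity on $[-9R,9R]$. The map $P\circ f\circ\pi$ is nonexpansive, periodic and bounded by $4R$. Convolve it with a smooth probability density supported in the ball of radius $\delta/2$, and multiply by $1-\delta/(8R)$. The result $f_0$ obeys both bounds and has Lipschitz constant below one.

Hence $u\mapsto\frac12(u+f_0(u))$ is a diffeomorphism, and $f_0$ is the Cayley map of a smooth operator $F_0$. The map $F_0-I$ has period $18R$. For $h=\frac12(v+f_0'(u)v)$ with $v\neq0$, we have $4\langle F_0'h,h\rangle=\|v\|^2-\|f_0'(u)v\|^2>0$. □

For a regular $A$, put $\|h\|_x:=\langle A'(x)h,h\rangle^{1/2}$. The next definition and lemma follow [10, Chap. 7].

**Definition 2.4** A regular operator $A$ is *$t$-self-concordant* if, for all $x,u,v,h$,

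$$|\langle A''(x)[u,v],h\rangle|\le2t^{-1/2}\|u\|_x\|v\|_x\|h\|_x.$$

**Lemma 2.2** *Let $A$ be $t$-self-concordant, $e=x'-x$ and $r=\|e\|_x/\sqrt t$. Then*

*(a) $\langle A(x')-A(x),e\rangle\ge tr^2/(1+r)$.*

*If $r<1$, then also, for all $h$,*

*(b) $\langle A(x')-A(x),e\rangle\le tr^2/(1-r)$;*

*(c) $(1-r)\|h\|_x\le\|h\|_{x'}\le\|h\|_x/(1-r)$;*

*(d) $|\langle A(x')-A(x)-A'(x)e,h\rangle|\le\sqrt t\,\|h\|_x\,r^2/(1-r)$.*

*Proof* Assume $e\ne0$ and put $\rho(\tau)=\|e\|_{x+\tau e}/\sqrt t$. Self-concordance gives $|(1/\rho)'|\le1$. So $\rho(\tau)\ge r/(1+\tau r)$, and $\rho(\tau)\le r/(1-\tau r)$ if $r<1$. Integrating $t\rho^2$ over $[0,1]$ proves (a) and (b).

Next, $|\frac{d}{d\tau}\ln\|h\|_{x+\tau e}|\le\rho(\tau)$ for $h\ne0$, which proves (c) along the whole segment. By Taylor's formula, the left side of (d) is at most

$$\sqrt t\,\|h\|_x\int_0^1\frac{2(1-\tau)r^2}{(1-\tau r)^3}\,d\tau=\sqrt t\,\|h\|_x\frac{r^2}{1-r}.\qquad\square$$

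## 3 Method

The smoothing depends only on $F$, $R$ and $\varepsilon$, so one smoothing serves every backward operator.

**Algorithm 3.1**

**Step 0** (Smoothing). Take $F_0$ from Lemma 2.1 with $\delta=\varepsilon R/5$. Let $(F_t)_{t\ge0}$ be the solution of (3) given by Theorem 4.1. Set $x^0=0$, $t_0=2100R^2$ and $k=0$.

**Step 1** (Forward-backward step). Set $J_k=F_{t_k}'(x^k)$ and compute

$$x^{k+1}=(J_k+B)^{-1}\big(J_kx^k-F_{t_k}(x^k)\big).$$

**Step 2** (Parameter update). If $t_k\le\varepsilon^2R^2/(225n)$, return $x^{k+1}$. Otherwise set

$$t_{k+1}=\Big(1-\frac1{40\sqrt n}\Big)t_k,$$

increase $k$ by one, and repeat Step 1.

*Remark 3.1* Step 1 is a Josephy–Newton step [13] for $F_{t_k}+B$. No descent step follows it, so the second metric $S$ of [1] is not needed.

*Remark 3.2* The symmetric part of $J_k$ measures distances in the analysis. Its skew part reproduces that of $F_{t_k}'$ and cancels from the estimates, whatever its size.

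## 4 Convergence properties

We first study the flow (3) and then the iteration. Local norms $\|\cdot\|_x$ refer to $F_t$ at the time under discussion. The following lemma contains the main estimate.

**Lemma 4.1** *Let $(F_t)_{0\le t<T}$ be a smooth solution of (3) consisting of regular operators with a common period.*

*(a) There is $\kappa$, depending only on $F_0$, such that $\|G_t^{-1}\|\le\kappa$ and $\|F_t'\|\le\kappa$ everywhere.*

*(b) If $t>0$ and $v_1,\dots,v_n$ is an orthonormal basis for $\|\cdot\|_x$, then*

$$\sum_{i,j}\langle F_t''(x)[v_i,v_j],h\rangle^2\le\frac4t\|h\|_x^2\quad\text{for all }h.\tag{7}$$

*Proof* **The geometric setting.** Use the time $s=t/2$. Give $\mathbb R^n\times\mathbb R^n$ the bilinear form

$$[(x,y),(x',y')]=\tfrac12\big(\langle x,y'\rangle+\langle x',y\rangle\big),$$

which has signature $(n,n)$. The graph $X(x)=(x,F_t(x))$ has the Riemannian metric $g_{ij}=[\partial_iX,\partial_jX]=(G_t)_{ij}$. The form is therefore negative definite on its normal spaces. In this proof, $\nabla$, $\Delta$ and $|\cdot|$ refer to $g$, and repeated indices are summed.

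Equation (3) says that

$$\partial_sX=g^{ij}\partial_i\partial_jX=\Delta X+V^k\partial_kX,\qquad V^k=g^{ij}\Gamma^k_{ij},$$

where $\Gamma^k_{ij}$ are the Christoffel symbols. We reparametrize by the flow of the periodic field $-V$, so that $\partial_sX=\Delta X$.

The vectors $X_{ij}:=\nabla_i\nabla_jX$ are normal. At a given point, take an orthonormal tangent frame and normals $\nu_1,\dots,\nu_n$ with $[\nu_\alpha,\nu_\beta]=-\delta_{\alpha\beta}$. Define symmetric matrices by $(S_\alpha)_{ij}=[X_{ij},\nu_\alpha]$. The Gauss equation [14, Chap. 4] and differentiation of $g$ give

$$\mathrm{Rm}_{ikjl}=[X_{ij},X_{kl}]-[X_{il},X_{kj}],\qquad\partial_sg_{ij}=-2[\Delta X,X_{ij}].$$

Here $[X_{ij},X_{kl}]=-\sum_\alpha(S_\alpha)_{ij}(S_\alpha)_{kl}$. With $\mathrm{Ric}_{ij}=\mathrm{Rm}_{ikjk}$, it follows that

$$Z:=\mathrm{Ric}+\tfrac12\partial_sg=\sum_\alpha S_\alpha^2$$

is positive semidefinite.

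**First derivatives.** For a fixed $e\in\mathbb R^{2n}$, the function $\ell=[X,e]$ solves $\partial_s\ell=\Delta\ell$. Bochner's formula yields

$$(\partial_s-\Delta)|\nabla\ell|^2=-2|\nabla^2\ell|^2-2Z(\nabla\ell,\nabla\ell)\le0.\tag{8}$$

So the maximum of the periodic function $|\nabla\ell|^2$ does not increase. Apply this to $\ell=\langle x,h\rangle$ and to $\ell=\langle F_t(x),h\rangle$. With $J=F_t'(x)$ and a constant $\kappa$ fixed by $F_0$, we obtain

$$\langle h,G_t^{-1}h\rangle\le\kappa\|h\|^2,\qquad\langle J^*h,G_t^{-1}J^*h\rangle\le\kappa\|h\|^2.$$

The second inequality implies $\|J\|^2\le\kappa\|G_t\|\le\kappa\|J\|$. This proves (a).

**Second derivatives.** Let $e^\perp$ be the normal component of $e$, and set

$$H=\nabla^2\ell,\qquad\varphi_e=|H|^2,\qquad\psi_e=-[e^\perp,e^\perp]=|\nabla\ell|^2-[e,e].$$

Since $H_{ij}=[X_{ij},e^\perp]$, both $\varphi_e$ and $\psi_e$ are quadratic forms in $e^\perp$.

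Consider a point where $e$ is normal and $\psi_e=1$. There $\nabla\ell=0$, and we may take $\nu_1=e$, so that $H=S_1$. Commute $\nabla^2$ with $\partial_s-\Delta$. The terms containing $\partial_s\Gamma$ or $\nabla\mathrm{Ric}$ are multiplied by $\nabla\ell$ and vanish at this point. What remains is

$$(\partial_s-\Delta)H_{ij}=2\,\mathrm{Rm}_{ikjl}H_{kl}-\mathrm{Ric}_{ik}H_{kj}-\mathrm{Ric}_{jk}H_{ki}.$$

Taking into account the variation of $g$ in $|H|^2$, we get

$$\begin{aligned}
(\partial_s-\Delta)\varphi_e&=-2|\nabla H|^2+4\,\mathrm{Rm}_{ikjl}H_{ij}H_{kl}-4\operatorname{tr}(ZH^2)\\
&=-2|\nabla H|^2-4\sum_\alpha(\operatorname{tr}S_\alpha H)^2-2\sum_\alpha|S_\alpha H-HS_\alpha|^2.
\end{aligned}$$

Keep only the term $\alpha=1$ of the first sum, and use (8). At this point,

$$(\partial_s-\Delta)\varphi_e\le-4\varphi_e^2,\qquad(\partial_s-\Delta)\psi_e=-2\varphi_e.\tag{9}$$

**The maximum principle.** Fix $s_1<T/2$. Let $\lambda$ be the maximum of $s\varphi_e$ over $s\in[0,s_1]$, all points, and all normals $e$ at the point with $\psi_e=1$. It is attained, by periodicity.

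Suppose $\lambda>0$, and fix a maximizing time, point and vector $e$. The time is positive. For this fixed $e$, the function $s\varphi_e-\lambda\psi_e$ is nonpositive everywhere for $s\le s_1$ and vanishes at the maximizer. There, by (9),

$$0\le(\partial_s-\Delta)(s\varphi_e-\lambda\psi_e)\le\varphi_e-4s\varphi_e^2+2\lambda\varphi_e=(1-2\lambda)\varphi_e.$$

Thus $\lambda\le\frac12$, which means $\varphi_e\le\psi_e/t$.

Finally, return to the graph coordinates. The vector $e=(h,-J^*h)$ is normal at $x$, with $\psi_e=\|h\|_x^2$ and $[X_{ij},e]=\frac12\langle\partial_i\partial_jF_t,h\rangle$. This gives (7). □

**Theorem 4.1** *For every regular $F_0$, equation (3) has a solution that is smooth on $\mathbb R^n\times[0,\infty)$ and consists of regular operators with the period of $F_0$. For all $t>0$ and all $x,x',h$:*

*(i) $F_t$ is $t$-self-concordant;*

*(ii) $|\langle\partial_tF_t(x),h\rangle|\le\sqrt{n/t}\,\|h\|_x$;*

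*(iii) $\langle F_t(x)-F_0(x'),x-x'\rangle\ge-nt$;*

*(iv) $\|x-F_t(x)\|\le\sup_z\|z-F_0(z)\|$.*

*Proof* For the unknown $F_t-I$, equation (3) is a strongly parabolic quasilinear system on a torus. Such a system with smooth data has a unique smooth solution for a short time [15, Chap. 15, Sect. 7].

Suppose that the maximal existence time $T$ is finite. By Lemma 4.1, the equation is uniformly parabolic on $[T/2,T)$, and $F_t''$ and $\partial_tF_t$ are bounded there. So $F_t'$ is Lipschitz in $x$. Difference quotients with increment $|t-t'|^{1/2}$ show that it is also $\frac12$-Hölder in $t$.

Each component of $F_t-I$ therefore solves a scalar linear parabolic equation with Hölder coefficients. The interior Schauder estimates [16, Chap. 8] give the solution two more spatial derivatives than the coefficients. The coefficients depend only on $F_t'$, so iteration bounds all derivatives up to time $T$. The solution extends to a regular $F_T$ and can be restarted, a contradiction.

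Assertion (i) follows from (7). So does (ii), by the Cauchy–Schwarz inequality applied to

$$\langle\partial_tF_t,h\rangle=\tfrac12\sum_i\langle F_t''[v_i,v_i],h\rangle.$$

Let $\mathcal L=\partial_t-\frac12\sum(G_t^{-1})_{ij}\partial_i\partial_j$. It annihilates the periodic function $\langle x-F_t(x),h\rangle$, and the maximum principle gives (iv). Since $\operatorname{tr}(G_t^{-1}F_t')=n$, it also annihilates

$$\langle F_t(x)-F_0(x'),x-x'\rangle+nt.$$

This function is nonnegative at $t=0$. By (iv), it tends to $+\infty$ as $\|x\|\to\infty$, uniformly in $t$. The minimum principle gives (iii). □

We turn to the iteration.

**Assumption 4.1** The triple $(F,B,R)$ is admissible, and $0<\varepsilon\le1$.

Let $x(t)$ be the unique zero of $F_t+B$. We measure proximity to this path by

$$D(x,t):=\langle F_t(x)-F_t(x(t)),\,x-x(t)\rangle.$$

Lemma 2.2(a), applied at either endpoint, shows that

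$$D(x,t)\le t/20\quad\Longrightarrow\quad\|x-x(t)\|_x\le\sqrt t/4\ \text{ and }\ \|x-x(t)\|_{x(t)}\le\sqrt t/4.\tag{10}$$

**Lemma 4.2** *Under Assumption 4.1, the iterates of Algorithm 3.1 satisfy*

$$D(x^k,t_k)\le t_k/20,\qquad\|x^{k+1}-x^k\|_{x^k}\le\sqrt{t_k}/3,$$

*where the norm is taken at time $t_k$.*

*Proof* **The start.** Write $F_t(x(t))=x(t)-w$. By Theorem 4.1(iv) and Lemma 2.1, $\|w\|\le4R$. Monotonicity of $B$ gives $\langle x(t)-w+b^*,x(t)-x^*\rangle\le0$. Hence $\|x(t)-x^*\|\le6R$ and $\|x(t)\|\le7R$. Using (iv) again,

$$D(0,t_0)\le(7R)^2+8R\cdot7R=t_0/20.$$

**One step.** Assume the first assertion for $k$. Put $t=t_k$ and $\bar x=x(t)$. There are $b\in B(x^{k+1})$ and $\bar b\in B(\bar x)$ with

$$J_k(x^{k+1}-\bar x)+b-\bar b=F_t(\bar x)-F_t(x^k)-J_k(\bar x-x^k).$$

Take the inner product with $x^{k+1}-\bar x$. Monotonicity of $B$, (10) and Lemma 2.2(d) give $\|x^{k+1}-\bar x\|_{x^k}\le\sqrt t/12$. The second assertion follows from the triangle inequality. By Lemma 2.2(c), $\|x^{k+1}-\bar x\|_{\bar x}\le\sqrt t/9$. Part (b) then yields

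$$D(x^{k+1},t_k)\le t_k/72.\tag{11}$$

**Changing $t$.** Monotonicity of $B$ implies

$$\langle F_t(x(t))-F_{t'}(x(t')),\,x(t)-x(t')\rangle\le0.$$

Together with Lemma 4.1(a), this shows that the path is locally Lipschitz. At a point of differentiability, divide by $(t-t')^2$, pass to the limit and use Theorem 4.1(ii). This gives $\|\dot x\|_{x(t)}\le\sqrt{n/t}$, where $\dot x$ is the derivative of the path.

Fix $x=x^{k+1}$. Put $e=x-x(t)$ and $\varrho=F_t(x)-F_t(x(t))-F_t'(x(t))e$. For almost every $t$,

$$\frac{d}{dt}D(x,t)=\big\langle(\partial_tF_t)(x)-(\partial_tF_t)(x(t)),e\big\rangle-2\langle G_t(x(t))\dot x,e\rangle-\langle\varrho,\dot x\rangle.$$

As long as $D(x,t)\le t/20$, we can bound its absolute value by (10), Theorem 4.1(ii) and Lemma 2.2(d). The bound is

$$\sqrt n\,\big(\tfrac14+\tfrac14+\tfrac12+\tfrac1{12}\big)=\tfrac{13}{12}\sqrt n.$$

Suppose $D(x,t)=t/20$ for some $t\in[t_{k+1},t_k]$, and take the largest such $t$. Integrating from (11) gives

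$$D(x,t)\le\Big(\frac1{72}+\frac{13}{480}\Big)t_k<\frac{39}{800}t_k\le\frac t{20},$$

a contradiction. So the first assertion holds for $k+1$. □

**Theorem 4.2** *Under Assumption 4.1, Algorithm 3.1 returns an $\varepsilon$-solution after at most $80\sqrt n\ln(700\sqrt n/\varepsilon)+2$ backward steps.*

*Proof* The count follows from $t_k\le t_0e^{-k/(40\sqrt n)}$ and $2100\cdot225<700^2$. At termination put

$$t=t_k,\quad x=x^{k+1},\quad y=F_t(x^k)+J_k(x-x^k),\quad u=x+y,\quad w=x-y.$$

Then $-y\in B(x)$. We show that $(x,y)$ is close to the graphs of $F_t$, $F_0$ and $F$ in turn.

Lemma 4.2 and Lemma 2.2(c),(d) give $|\langle y-F_t(x),h\rangle|\le\frac14\sqrt t\,\|h\|_x$ for all $h$. Let $z_t=(I+F_t)^{-1}(u)$ and $r=\|z_t-x\|_x/\sqrt t$. Take the inner product of

$$z_t-x+F_t(z_t)-F_t(x)=y-F_t(x)$$

with $z_t-x$. By Lemma 2.2(a),

$$\|z_t-x\|^2\le t\Big(\frac r4-\frac{r^2}{1+r}\Big)\le\frac t{12},$$

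since the bracket is nonpositive for $r\ge\frac13$.

Let $z_0=(I+F_0)^{-1}(u)$. Then $F_t(z_t)-F_0(z_0)=z_0-z_t$, so Theorem 4.1(iii) gives $\|z_t-z_0\|^2\le nt$. Therefore

$$\|w-f_0(u)\|=2\|x-z_0\|\le3\sqrt{nt}\le\varepsilon R/5.$$

Put $u^*=x^*-b^*$ and $w^*=x^*+b^*=f(u^*)$. Both have norm at most $2R$. Monotonicity of $B$ and (5) give $\|u-u^*\|\le\|w-w^*\|$. As $\|w\|\le5R$, we get $\|u\|\le9R$. So Lemma 2.1 applies, and $p=Pf(u)$ satisfies $\|w-p\|\le\eta:=2\varepsilon R/5$.

It remains to remove the projection. Let $d=\|f(u)-p\|$. If $d>0$, then $\|p\|=4R$ and $f(u)-p=dp/(4R)$. In all cases, $\langle f(u)-p,p-w^*\rangle\ge2Rd$. Hence

$$\|p-w^*\|^2+4Rd\le\|f(u)-w^*\|^2\le\|u-u^*\|^2\le\|w-w^*\|^2\le\|p-w^*\|^2+12R\eta+\eta^2.$$

Thus $d\le4\eta$ and $\|w-f(u)\|\le5\eta=2\varepsilon R$. The points $z=\frac12(u+f(u))$ and $a=\frac12(u-f(u))$ satisfy $a\in F(z)$ and $\|z-x\|=\|a-y\|\le\varepsilon R$. □

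*Remark 4.1* The constant $\kappa$ of Lemma 4.1 may be huge, but it is used only for existence and regularity. Property (iii) says that $F_t$ lies in the $nt$-enlargement of $F_0$ in the sense of [17]. It takes the place of the duality gap on a central path.

## 5 Relations to other methods

### 5.1 Case 1: the three-operator inclusion

Let $F=L+C$, with $L$ linear and monotone and $C$ $c$-inverse strongly monotone. Then (4) is the step (2) of [1] applied to the smoothed forward operator. By (6), it produces $x$ with $\operatorname{dist}(0,Lx+C(x)+B(x))\le\varepsilon R$ in

$$O\Big(\sqrt n\,\ln\frac{2n(1+\|L\|+1/c)}{\varepsilon}\Big)$$

backward steps. The constants of the problem enter only through the logarithm. In exchange, we use global knowledge of $F$, whereas [1] evaluates $C$ once per iteration.

### 5.2 Case 2: linear systems without the adjoint

In the same inclusion, we may smooth $C+B$ and take $L$ as the backward operator. Each iteration then solves one system with matrix $J_k+L$, and $L^*$ is never used. Since $n$ such solves determine $L$, Theorems 4.2 and 6.1 show that the deterministic complexity of this problem has order $\min\{n,\sqrt n\ln(1/\varepsilon)\}$ for large $n$ and $\varepsilon\le n^{-3}$.

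One could instead obtain a convex program from the Fitzpatrick function [18] and apply the universal barrier. Its Newton systems contain products of the form $L^*HL$. They are not backward steps, and that approach does not handle a nonlinear operator known only through such steps.

### 5.3 Case 3: barriers and geometric flows

On the open orthant, $F_t(x)=-t(1/x_1,\dots,1/x_n)$ solves (3) and attains the constants in Theorem 4.1(i),(ii). So the logarithmic barrier is a special solution of our equation. More generally, $F_t=t\nabla\Phi$ solves (3) whenever $\nabla^2\Phi\succ0$ and $\ln\det\nabla^2\Phi=2\Phi$. This is the equation of the canonical barrier of Hildebrand [19] and Fox [20], and (3) extends it to operators without a potential. Inequality (7) is an operator form of strong self-concordance [21].

Viewing monotone graphs as spacelike submanifolds is a known idea; see [22]. In that language, (3) is spacelike mean curvature flow. Its long-time existence and curvature estimates were studied by Li and Salavessa [23] and by Lambert and Lotay [24], and the computation in Lemma 4.1 is of the same kind. We need the estimate for one normal direction at a time, because the bound for the whole second fundamental form grows with the codimension.

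### 5.4 Case 4: earlier lower bounds

The lower bounds in [25, 26] concern methods that follow a central path, and those in [27] concern matrix-vector products. The bounds below allow arbitrary iterates and exact backward steps in dense, adaptively chosen metrics. Both use resisting oracles in the sense of [28].

## 6 Worst-case test problems

Our first problem shows that the order in Theorem 4.2 is optimal in the stated range. The idea is to answer every query with vectors that have large entries of both signs. Such answers reveal little about the nonnegative vectors in a hidden subspace.

**Lemma 6.1** *Let $\Lambda$ be a finite index set, $M\succ0$ a matrix on $\mathbb R^\Lambda$, and $v\ne0$. Let $\mathcal P\subset\Lambda$ have at least $3000$ elements. There are distinct $i,i',j,j'\in\mathcal P$, a vector $u$ of norm $2$, and $\alpha,\beta>0$ such that*

$$a=u+\sigma,\qquad c=u-\sigma,\qquad\text{with }\ \sigma=e_i-e_{i'}-e_j+e_{j'},$$

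*satisfy*

$$\alpha Ma+\beta c=v,\qquad\langle a,c\rangle=0,\qquad a_i,\,c_j\ge\tfrac12,\qquad a_{i'},\,c_{j'}\le-\tfrac12.$$

*Proof* For $\lambda>0$, the matrix $T=(\lambda I+M)^{-1}(\lambda I-M)$ has norm below one. It tends to $-I$ as $\lambda\to0$ and to $I$ as $\lambda\to\infty$. Choose $\lambda$ so that the 1500th largest of the entries $T_{ll}$, $l\in\mathcal P$, is zero. Put $z=(\lambda I+M)^{-1}v$.

Select $i,i'$ with nonnegative diagonal entries and $j,j'$ with nonpositive ones, one at a time. We require $|z_l|\le\|z\|/14$ at each selected index, and $|T_{ll'}|\le1/14$ for distinct selected indices. Rows and columns of $T$ have norm at most one. So at most $196+3(2\cdot196+1)<1500$ indices are excluded at any stage, and the selection is possible.

Since $\|T\sigma\|<2$, there is $\tau>0$ for which $u=T\sigma+\tau z$ has norm $2$. Then $\tau\|z\|\le4$, $\langle a,c\rangle=0$ and $Ma+\lambda c=\tau v$. At each selected index,

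$$|u_l-T_{ll}\sigma_l|\le\tfrac3{14}+\tfrac4{14}=\tfrac12.$$

This gives the sign conditions. Take $\alpha=1/\tau$ and $\beta=\lambda/\tau$. □

**Theorem 6.1** *If $0<\varepsilon\le n^{-3}$, then*

$$N(n,\varepsilon)+1\ge2^{-16}\min\{n,\sqrt n\ln(1/\varepsilon)\}.$$

*This holds even if $B$ is an orthogonal projector and $F=I-P_\Omega$, where $P_\Omega$ is the projection onto a box. In that case $F$ is $1$-inverse strongly monotone.*

*Proof* Consider a successful method with at most $k-1$ steps. We may assume $k\le2^{-16}n$. Put

$$\gamma=96/\sqrt n,\qquad\theta=1+8\gamma,\qquad\omega_r=4\theta^{k-r},\qquad R^2=65k\theta^{2k},$$

and let $\Omega=\{x\in[0,R]^n:x_1\ge1\}$. The operator $B$ will be the projector onto $W^\perp$, for a subspace $W$ fixed at the end.

The answer to a query $(J,v_0)$ is $p+s$, where $(p,s)$ is the unique solution of

$$Mp+s=v,\qquad p\in W,\quad s\in W^\perp,\tag{12}$$

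with $M=(I+J^{-1})^{-1}\succ0$ and $v=(I+J)^{-1}v_0$. We answer general queries of the form (12). We also append one last query, with $M=I$ and $v$ equal to the method's output.

**The state.** We maintain a set $\Lambda\ni1$ of live indices, subspaces $U,V\subset\mathbb R^n$, and linear maps $X,Y:\mathbb R^\Lambda\to\mathbb R^n$ such that

$$X^*Y=I,\quad U\perp V,\quad U\perp\operatorname{ran}Y,\quad V\perp\operatorname{ran}X,\quad\dim U+\dim V+|\Lambda|=n.\tag{13}$$

All previous answers $(p,s)$ will lie in $U\times V$. Initially all indices are live, $U=V=\{0\}$ and $X=Y=I$. Conditions (13) imply $U^\perp=V\oplus\operatorname{ran}Y$ and $V^\perp=U\oplus\operatorname{ran}X$.

**Answering a query.** Since $M\succ0$, we have $MU\oplus U^\perp=\mathbb R^n$. So each $\xi\in\mathbb R^\Lambda$ determines unique $g\in U$, $h\in V$ and $\zeta\in\mathbb R^\Lambda$ with

$$M(g+X\xi)+h+Y\zeta=v.$$

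Write the resulting affine relation as $\zeta=\bar v-\bar M\xi$. The matrix $\bar M$ does not depend on $v$. Taking $v=0$ gives $\langle\xi,\bar M\xi\rangle=\langle g+X\xi,M(g+X\xi)\rangle$, so $\bar M\succ0$.

If $\bar v=0$, we answer with $\xi=\zeta=0$ and keep the state. The other queries are called rounds and are numbered $r=1,\dots,m$, where $m\le k$.

In round $r$, apply Lemma 6.1 to $\bar M$, $\bar v$ and a set $\mathcal P\subset\Lambda\setminus\{1\}$ specified below. Take $\xi=\alpha a$ and $\zeta=\beta c$, and answer $(p,s)=(g+X\xi,\,h+Y\zeta)$. Put $E_r=\{i,i',j,j'\}$ and $\Lambda'=\Lambda\setminus E_r$. Let $u^r$ be the restriction of $u$ to $\Lambda'$, extended by zero when necessary.

Define $Y':\mathbb R^{\Lambda'}\to\mathbb R^\Lambda$ by keeping the entries in $\Lambda'$, putting zeros at $j,j'$, and setting

$$(Y'z)_i=\frac{\omega_rz_1-\langle u^r,z\rangle}{2a_i},\qquad(Y'z)_{i'}=\frac{\omega_rz_1+\langle u^r,z\rangle}{2|a_{i'}|}.\tag{14}$$

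Define $X'$ in the same way, exchanging $(i,i',a)$ with $(j,j',c)$. Then $X'^*Y'=I$, $a\perp\operatorname{ran}Y'$ and $c\perp\operatorname{ran}X'$. The new state consists of $\Lambda'$, the maps $XX'$ and $YY'$, and

$$U'=U+\operatorname{span}(Xa),\qquad V'=(U'+\operatorname{ran}XX')^\perp.$$

We have $U'\perp\operatorname{ran}YY'$. Pairing with that range shows that the last sum is direct, so (13) is preserved. Also $V\subset V'$, and $Yc\in V'$ because $\langle a,c\rangle=0$. Hence all answers lie in $U'\times V'$.

**Choosing the indices.** Put $m_{rl}=\sum_{i\in E_l}|u^r_i|$ for $l>r$. We choose the sets $\mathcal P$ so that

$$\sum_{l>r}\theta^{r-l}m_{rl}\le\tfrac14\quad\text{for every }r.\tag{15}$$

For this we use a barrier potential, in the spirit of [29]. After round $r$, create a number $d_r=1/8$. In each later round $l$, replace it by $d_r+\gamma-m_{rl}$. We maintain $d_r>0$ and $\sum_rd_r^{-2}\le64l$ after round $l$.

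At the start of round $l$, write $\bar d_r=d_r+\gamma$. Let $\mathcal P$ consist of the live indices $i\ne1$ with

$$|u_i^r|\le\bar d_r/8\ \text{ for all }r<l,\qquad\sum_{r<l}\bar d_r^{-3}|u_i^r|\le\frac8{\sqrt n}\sum_{r<l}\bar d_r^{-3}.$$

Since $\|u^r\|\le2$, the first condition excludes at most $256\sum\bar d_r^{-2}\le2^{14}k\le n/4$ indices. Since $\sum_i|u^r_i|\le2\sqrt n$, the second excludes at most $n/4$. At most $4k+1\le n/4$ others are unavailable. Thus $|\mathcal P|\ge n/4>3000$.

Any four indices from $\mathcal P$ give $m_{rl}\le\bar d_r/2$. Using $(1-\tau)^{-2}\le1+6\tau$ on $[0,\frac12]$, and then convexity, we obtain

$$\sum_r(\bar d_r-m_{rl})^{-2}\le\sum_r\big(\bar d_r^{-2}+6m_{rl}\bar d_r^{-3}\big)\le\sum_r\big(\bar d_r^{-2}+2\gamma\bar d_r^{-3}\big)\le\sum_rd_r^{-2}.$$

The new number $d_l$ adds $64$, so the invariant holds. Positivity of $d_r$ gives $\sum_{r<l\le r+j}m_{rl}\le\frac18+\gamma j$ for all $j$. Summation by parts bounds the left side of (15) by $\frac18+\gamma/(\theta-1)=\frac14$.

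**Two nonnegative vectors.** In the final state, put $x^\circ=Xe_1$ and $s^\circ=Ye_1$. Both equal $1$ at index $1$ and vanish at the other live indices. We claim that their entries on $E_r$ lie in $[0,2\omega_r]$. If this holds for all later rounds, then (15) gives

$$|\langle u^r,s^\circ\rangle|\le2+\omega_r/2\le\omega_r.$$

By (14), the entries of $s^\circ$ on $E_r$ are then nonnegative, with sum at most $2\omega_r$. The same argument applies to $x^\circ$, and downward induction proves the claim. Both vectors have squared norm at most $1+4\sum_r\omega_r^2\le R^2$.

Set $W=U+\operatorname{span}(x^\circ)$. Then $V\subset W^\perp$, so all answers are correct for this $B$. Also $x^\circ\in\Omega$ and $F(x^\circ)=Bx^\circ=0$, so the triple is admissible.

**The output.** Let $x$ be the output. By the appended query, $x=p+s$ with $p\in U$ and $s=Bx\in V$. Put $z=P_\Omega x$, $y=x-z=F(x)$ and $\mu=\|s\|+\|y\|$. Since $s^\circ\ge0$, $s_1^\circ=1$ and $s^\circ\perp U$,

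$$1\le\langle z,s^\circ\rangle=\langle s-y,s^\circ\rangle\le R\mu.$$

By (6), $\|s+y\|\le2\varepsilon R$. Moreover $\langle y,z-x^\circ\rangle\ge0$ and $\langle s,x-x^\circ\rangle=\|s\|^2$. Hence

$$\mu^2/2\le\langle s+y,x-x^\circ\rangle\le2\varepsilon R(\mu+R\sqrt n)\le4\varepsilon R^3\sqrt n\,\mu.$$

It follows that

$$\varepsilon\ge\frac1{8R^4\sqrt n}\ge n^{-5/2}e^{-3072k/\sqrt n}.$$

As $n^{-5/2}\ge\varepsilon^{5/6}$, we conclude that $k\ge\sqrt n\ln(1/\varepsilon)/18432$. □

Our second problem shows that self-adjoint metrics cannot attain the bound of Theorem 4.2.

**Theorem 6.2** *If $n$ is even and $0<\varepsilon\le1$, then*

$$N_{\rm sa}(n,\varepsilon)+2\ge\min\{n/6,\,1/(4\varepsilon)\}.$$

*This holds even if $F$ is affine and the graph of $B$ is a linear subspace.*

*Proof* Consider a successful method with $k-1$ steps, adding idle steps if necessary. We may assume $6k<n$. Fix a unit vector $a_0$ and a matrix $K$ with $K^*=-K$ and $K^2=-I$. Put

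$$R=\sqrt{k+1},\qquad F(x)=-Kx-\tfrac12(I-K)a_0.$$

The Cayley map of $F$ is $u\mapsto Ku+a_0$. We construct orthonormal vectors $a_0,\dots,a_k$, with $a_{j+1}=Kq_j$. Put $Q_j=\sum_{i<j}q_ia_i^*$. The operator $B$ will have the nonexpansive Cayley map $Q=Q_k$.

The answer to a query $(J,v)$ is $\frac12(w+Qw)$, where

$$w=TQw+\bar v,\qquad T=(I+J)^{-1}(I-J),\qquad\bar v=2(I+J)^{-1}v.$$

Here $T$ is self-adjoint and $\|T\|<1$. Number the queries $j=0,\dots,k-2$. Append a query $j=k-1$ with $T=0$ and $\bar v=\hat w:=x-F(x)$, where $x$ is the output.

At query $j$, put $z=(I-TQ_j)^{-1}\bar v$. Let $w_0,\dots,w_{j-1}$ be the earlier values of $w$. Let $U$ be the space of vectors $q$ with

$$Kq\perp a_0,\dots,a_j,w_0,\dots,w_{j-1},z,\qquad Tq\perp a_0,\dots,a_j.$$

Its codimension is at most $3k$. So $U\cap KU$ is a nonzero $K$-invariant subspace.

Because $T$ is self-adjoint, the quadratic form $\langle Kq,Tq\rangle$ changes sign when $q$ is replaced by $Kq$. It therefore vanishes at some unit vector $q_j\in U\cap KU$. Put

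$$w_j=z+\langle a_j,z\rangle Tq_j.$$

Then $w_j=TQ_{j+1}w_j+\bar v$. The vector $w_j$ is orthogonal to $a_{j+1}$ and, by construction, to all later $a_i$. Hence $Qw_j=Q_{j+1}w_j$, and the answer is correct for the final operator.

The vector $w^*=a_0+\dots+a_k$ satisfies $w^*=KQw^*+a_0$. So the triple is admissible, with $x^*=\frac12(w^*+Qw^*)$ and $b^*=\frac12(w^*-Qw^*)$. The last query ensures $\hat w\perp a_k$, and thus

$$\langle\hat w-KQ\hat w-a_0,w^*\rangle=-1.$$

By (6), some $b\in B(x)$ has $\|F(x)+b\|\le2\varepsilon R$. Using $\hat w=K(x+F(x))+a_0$ and $x-b=Q(x+b)$, we find

$$\|\hat w-KQ\hat w-a_0\|=\|(I+Q)(F(x)+b)\|\le4\varepsilon R.$$

Since $\|w^*\|=R$, it follows that $1\le4\varepsilon(k+1)$. □

## 7 Conclusions

With cost measured in backward steps, the metric selection question of [1] has a general answer in $\mathbb R^n$. Jacobians of the smoothed forward operator give $O(\sqrt n\ln(n/\varepsilon))$ steps for every admissible pair of maximal monotone operators. No deterministic rule has a better order for $e^{-\sqrt n}\le\varepsilon\le n^{-3}$, and deterministic rules with self-adjoint metrics cannot attain this bound.

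Three questions remain. The most pressing is whether the same count can be reached with polynomially many evaluations of the resolvent of $F$. The second is whether the lower bound continues to grow for $\varepsilon<e^{-\sqrt n}$, which would require a nonlinear $B$. The third is what randomized methods can achieve for general $F$ and $B$, since our lower bounds do not cover them.
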